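# The Complexity of Approximately Auditing Disclosure-Robust Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust core is a set of disclosed fields that fixes the verdict of a defeasible classifier, whatever is disclosed afterwards. Li (2026) proved that minimizing the core size $\sigma$ of an accepted record is $\Sigma_2^p$-complete, by a reduction whose yes- and no-instances differ by one field. We determine how far apart they can be. For a record with $n$ fields and fixed $\alpha,\beta\in(0,1)$, telling $\sigma\le n^\alpha$ from $\sigma>n-n^\beta$ is **$\Sigma_2^p$-complete if $\alpha+\beta>1$ and coNP-complete if $\alpha+\beta\le1$**. In particular, it is second-level hard to tell whether $n^\varepsilon$ fields suffice or all but $o(n)$ are needed. The same threshold holds for minimum sufficient reasons of DNFs, decision lists, random forests and neural networks. In terms of the atlas size $N$, we prove $\Sigma_2^p$-hardness of approximation within $N^{1-\varepsilon}$, even when all anchors but one have two fields and every anchor has at most two defeaters. Finally, we classify all four audit queries under every bound on anchor size and frontier size.

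## 1 Introduction

Evidence in an audit arrives piece by piece, and a late piece can reverse a decision. An insurance claim is payable under a valid policy, refused when the filing turns out to be late, and payable again when a waiver appears. An auditor therefore wants a small set of fields after which no admissible disclosure changes the outcome. Li (2026) calls such a set a *robust core* and studies it for classifiers given by a *boundary atlas* of anchors and defeaters. The main theorem there is a four-cell landscape. For a rejected record, verifying a core is in P and minimizing one is NP-complete. For an accepted record, the two problems are coNP-complete and $\Sigma_2^p$-complete.

The last result suggests that a SAT solver is not enough to find a smallest core. An auditor, however, would usually settle for a nearly smallest one, and the theorem does not exclude this: its hard instances have optimum either $\Theta$ or $\Theta+1$. We ask how much slack it takes to bring the problem down from the second level.

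Pigeonhole gives one answer. If a core with $n^\alpha$ of the $n$ fields exists, cut the record into slightly more than $n^\alpha$ parts. Some parts miss the core, so a SAT solver can find about $n^{1-\alpha}$ fields to drop. This leaves almost the entire record in the explanation. *We show that the exponent $1-\alpha$ cannot be improved* unless the polynomial hierarchy collapses.

**Contributions.**

- *A sharp threshold.* The gap $n^\alpha$ versus $n-n^\beta$ is $\Sigma_2^p$-complete above the line $\alpha+\beta=1$, and coNP-complete on and below it (Theorem 1). The main difficulty is that a core may occupy almost every field, so no fixed place is safe for the universal variables.
- *Hardness on thin atlases.* The factor $N^{1-\varepsilon}$, whose exponent is optimal, is $\Sigma_2^p$-hard with one long anchor and otherwise only pairs and triples (Theorem 2).
- *The source of each quantifier.* The existential quantifier needs a long anchor, and the universal one needs frontiers of size two. We classify the four queries completely in these two parameters (Theorem 3).
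- *Consequences for standard explanations.* The threshold transfers to minimum sufficient reasons (Proposition 1). Their $\Sigma_2^p$-inapproximability factor rises from $n^{1/2-\varepsilon}$ (Bassan, Eliav and Gur 2025) to $n^{1-\varepsilon}$.

## 2 Preliminaries

**Boundary atlas.** We use Li's model. A *record* is a subset of a finite set of fields. An *atlas* $(K,D)$ consists of two disjoint, explicitly listed families of records, the *anchors* and the *defeaters*, with $\emptyset\notin K$. An anchor $k$ *stands* at $s$ if $k\subseteq s$ and no defeater $d$ satisfies $k\subseteq d\subseteq s$. The record $s$ is *accepted*, written $A(s)=1$, if some anchor stands at it. Otherwise it is *rejected*. The empty record and all defeaters are rejected.

**Robust cores.** An audit fixes a record $t$. Only its subsets matter, so we discard all fields, anchors and defeaters not contained in it. Put $n=|t|$ and $N=n+\sum_{k\in K}|k|+\sum_{d\in D}|d|$. A set $X\subseteq t$ is a (*robust*) *core* if $A(s)=A(t)$ whenever $X\subseteq s\subseteq t$. The least size of a core is $\sigma$. Supersets of cores are cores, and an anchor standing at $t$ is a core. For rejected $t$, Li's *pinning criterion* says that $X$ is a core iff every anchor $k$ has a defeater $d\supseteq k$ with $d\setminus k\subseteq X$.

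**Frontiers and gap queries.** The *frontier* of an anchor is the family of minimal defeaters containing it. VERIFY asks whether a given set is a core, and MIN-CORE asks whether $\sigma\le\theta$. For rational $\alpha,\beta\in(0,1)$, the promise problem GAP-CORE$(\alpha,\beta)$ has
$$\text{yes-instances: }\sigma\le n^\alpha,\qquad\text{no-instances: }\sigma>n-n^\beta,$$
with $n$ large enough that these are exclusive. It lies in a class if some language of that class separates the two cases. All reductions are deterministic, polynomial-time and many-one.

**Example 1 (Claim audit).** Let $t=\{\textsf{policy},\textsf{late},\textsf{waiver}\}$, with anchors $\{\textsf{policy}\}$ and $t$, and the single defeater $\{\textsf{policy},\textsf{late}\}$. The only anchor standing at $t$ has three fields, yet $\{\textsf{policy},\textsf{waiver}\}$ is a core. Its two extensions are accepted through different anchors.

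**Tools.** We use three published constructions, in the following forms.

- **(T1)** *Seeded extractors* (Guruswami, Umans and Vadhan 2009). Fix $\gamma\in(0,1)$. For all integers $1\le e\le b$ there is a map $E:\{0,1\}^b\times[\Delta]\to\{0,1\}^{\lfloor\gamma e\rfloor}$ such that $E(S\times[\Delta])$ covers at least $3/4$ of the range whenever $|S|\ge2^e$. Both $\Delta$ and the evaluation time are bounded by a polynomial in $b$ that depends only on $\gamma$.
- **(T2)** *Extractors for independent sources* (Barak, Impagliazzo and Wigderson 2006). Fix $\delta>0$. There are a constant $\ell$ and a polynomial-time map $\mathrm{Ext}:(\{0,1\}^b)^\ell\to\{0,1\}^b$ with the following property. If its arguments are independent and each is uniform on at least $2^{\delta b}$ strings, its output is within statistical distance $2^{-\Omega(b)}$ of uniform.
- **(T3)** *Unbalanced expanders* (Guruswami, Umans and Vadhan 2009). Fix $\alpha>0$. For $2\le I_0\le I$ one can construct, in time polynomial in $I$, a bipartite graph with $I$ left vertices, left degree $\Delta=(\log I)^{O(1)}$ and at most $\Delta^2I_0^{1+\alpha}$ right vertices. Every set $S$ of at most $I_0$ left vertices has at least $|S|$ neighbors.

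## 3 The Gap Landscape

**Theorem 1 (Gap threshold).** *For accepted records and fixed rational $\alpha,\beta\in(0,1)$:*

| | $\alpha+\beta\le1$ | $\alpha+\beta>1$ |
|---|---|---|
| GAP-CORE$(\alpha,\beta)$ | **coNP-complete** | **$\Sigma_2^p$-complete** |

*Both lower bounds hold when each defeater is an anchor plus one field and the frontier sizes are bounded by a constant depending only on $\alpha,\beta$.*

We take the bounds in order of difficulty. The three lemmas are proved in Appendix A.

**Upper bounds.** Guessing a small core and verifying it puts the problem in $\Sigma_2^p$.

Suppose $\alpha+\beta\le1$. Split $t$ into $\lfloor n^\alpha\rfloor+3$ parts of nearly equal size. For large $n$, each has at least $n^{1-\alpha}/3$ fields. Consider the $O(n^3)$ sets obtained by deleting three parts from $t$. Each has size at most $n-n^{1-\alpha}\le n-n^\beta$, so in a no-instance none is a core. In a yes-instance a smallest core misses three parts, so one of the sets is a core. A disjunction of polynomially many coNP conditions is in coNP.

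**From formulas to atlases.** Identify $Z\subseteq[n]$ with its indicator vector $z$, and think of $Z$ as the set of *withheld* fields. For a CNF $G(z)$ that is false at $\emptyset$, let $\tau(G)$ be the least size of a set meeting every model of $G$.

**Lemma 1 (Short labels).** *From such a $G$ one can compute in polynomial time an atlas that accepts $t=[n]\cup\Lambda$, where $|\Lambda|=O(\log|G|)$ and*
$$\tau(G)\le\sigma\le\tau(G)+|\Lambda|.$$
*Each defeater is an anchor plus one field. If each clause has at most $f$ negative literals, each frontier has at most $f$ members.*

Formulas are easier to design with auxiliary variables that a core cannot touch. A *certifier* is a CNF $\varphi(z_1,\dots,z_n,y_1,\dots,y_v)$ with nonempty clauses in which no $z_i$ is negated, where $n$ and $v$ are powers of two. A set $Z$ is *certified* if $\varphi(Z,y)$ holds for some $y$. The next lemma removes $y$ without adding any field.

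**Lemma 2 (Movable memory).** *Fix $0<\mu<\beta<1$. From a certifier with $v\le n^\mu$ and $n$ sufficiently large, one can compute in polynomial time a CNF $G(z_1,\dots,z_n)$, with a bounded number of negative literals per clause, such that:*

*(a) every model of $G$ is nonempty and certified;*

*(b) if every set of $v$ fields is certified, then every set of at least $n^\beta$ fields contains a model of $G$, and hence $\tau(G)>n-n^\beta$.*

The first few withheld fields select a hash function, which decides where $y$ is stored. Whichever fields a core leaves free, some selection offers a free field for every value of every $y_j$.

**On and below the line (coNP-hard).** Given a CNF $\varphi(y)$ with nonempty clauses, pad its variables to a large power of two $v\ge|\varphi|$. Regard it as a certifier, with $n$ the least power of two satisfying $v\le n^{\beta/4}$. Apply Lemma 2 with exponents $\beta/4<\beta/2$, and then Lemma 1. The atlas has $n+O(\log n)$ fields.

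If $\varphi$ is unsatisfiable, then $G$ has no model and $\sigma=O(\log n)$. Otherwise every set is certified and $\sigma>n-n^{\beta/2}$. For large $n$ these are a yes-instance and a no-instance.

**Above the line ($\Sigma_2^p$-hard).** We reduce from the truth of sentences $\Phi=\exists w\,\forall u\,\psi(w,u)$, with $\psi$ a Boolean formula (Stockmeyer 1976).

**Lemma 3 (Short refutations).** *Fix rational $\alpha,\mu\in(0,1)$ with $\alpha+\mu>1$. From $\Phi$ one can compute in polynomial time a certifier with $n\ge|\Phi|$ and $v=n^\mu$ such that:*

*(a) if $\Phi$ is true, some set of at most $n^\alpha$ fields meets every certified set;*

*(b) if $\Phi$ is false, every set of at least $v$ fields is certified.*

Each candidate $w$ is encoded by about $n^\alpha$ fields. Any $v$ withheld fields hit all but roughly $n^{1-\alpha}$ of the encodings, and $y$ lists a counterexample for each survivor. The list fits because $\mu>1-\alpha$. Table 1 collects the parts of the construction.

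| Gadget | Purpose |
|---|---|
| hubs | connect prefixes of $w$ to small sets of fields |
| refutation | rules out every $w$, by a withheld field or a counterexample |
| header | lets the withheld fields choose a hash function |
| cells | store the refutation in fields outside the core |
| labels | keep one clause's defeaters away from other anchors |

*Table 1: The gadgets behind Theorem 1.*

**The reduction.** Choose rationals $\alpha'<\alpha$ and $\mu<\beta'<\beta$ with $\alpha'+\mu>1$, and pad $\Phi$ to be large. Apply Lemma 3 with $(\alpha',\mu)$, Lemma 2 with $(\mu,\beta')$, and then Lemma 1. The atlas has $n'=n+O(\log n)$ fields.

**Correctness.** If $\Phi$ is true, the set from Lemma 3(a) meets every model of $G$, by Lemma 2(a). Thus $\sigma\le n^{\alpha'}+O(\log n)\le(n')^\alpha$. If $\Phi$ is false, Lemmas 3(b) and 2(b) give $\sigma>n-n^{\beta'}\ge n'-(n')^\beta$. This proves Theorem 1. ∎

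**What is new.** Encoding a witness by its neighborhood in a disperser is due to Umans (1999). In that setting the universal variables cannot be selected. A core may select any field, and the usual remedy, also used by Li, replaces each universal variable by a block larger than the budget. The budget is then a small fraction of $n$. Lemma 2 replaces these blocks and tolerates a budget of $n-n^\beta$. Lemma 3 makes the refutation short enough to match the pigeonhole bound.

**Corollary 1.** *Fix rational $0<\varepsilon<\alpha<1$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle does any of the following on accepted records:*

1. *approximate $\sigma$ within $n^{1-\varepsilon}$;*
2. *approximate the number $n-\sigma$ of droppable fields within $n^{1-\varepsilon}$;*
3. *find a core omitting $n^{1-\alpha+\varepsilon}$ fields, given the promise $\sigma\le n^\alpha$.*

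*Proof.* Use Theorem 1 with the exponent pairs $(\varepsilon/2,\,1-\varepsilon/4)$, $(1-\varepsilon/4,\,\varepsilon/2)$ and $(\alpha,\,1-\alpha+\varepsilon)$. In the third case, run the algorithm for its time bound and check its output with the oracle. ∎

## 4 Thin Atlases and Cheap Queries

The atlases of Theorem 1 have many long anchors, and $N$ is much larger than $n$. Neither feature is needed for a nearly linear factor. Call an atlas *thin* if all anchors but one have two fields, every defeater has three fields, and every anchor lies in at most two defeaters.

**Theorem 2 (Thin atlases).** *For every $\varepsilon\in(0,1/2)$, telling $\sigma\le N^\varepsilon$ from $\sigma\ge N^{1-\varepsilon}$ is $\Sigma_2^p$-hard on accepted records of thin atlases. In the no-instances, the long anchor is a smallest core.*

The proof, in Appendix B, composes the certifier of Lemma 3 with itself and uses expanders to control the size. The next theorem shows that second-level hardness needs both the long anchor and the second defeater, unless the hierarchy collapses.

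**Theorem 3 (Anchor and frontier bounds).** *Restrict anchors to at most $a\ge1$ fields and frontiers to at most $f\ge0$ members, where each bound is fixed or infinite. On accepted records, MIN-CORE has the following complexity.*

| | $a\le2$ | $3\le a<\infty$ | $a=\infty$ |
|---|---|---|---|
| $f=0$ | P | P | P |
| $f=1$ | P | P | NP-complete |
| $f\ge2$ | P | coNP-complete | $\Sigma_2^p$-complete |

*On accepted records, VERIFY is in P if $a=1$ or $f\le1$, and coNP-complete otherwise. On rejected records, VERIFY is always in P, while MIN-CORE is in P if $f\le1$ and NP-complete otherwise.*

The proof is in Appendix C. At $a=f=2$, a smallest core is easy to find although a given set is hard to verify.

## 5 Bridge to Formal XAI

A *sufficient reason* for a classifier at an input is a set of features whose values there force the prediction.

**Proposition 1.** *Let $n$ be the number of Boolean features and $\sigma$ the least size of a sufficient reason. The dichotomy of Theorem 1 holds for DNFs, decision lists, majority-vote random forests, and ReLU networks with one hidden layer.*

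*Proof.* The upper bounds use only polynomial-time evaluation. For the lower bounds, stop the reductions before Lemma 1. The function $F(s)=\neg G([n]\setminus s)$ is a DNF, and its sufficient reasons at the all-ones input are the sets meeting every model of $G$.

A DNF with $q$ terms converts to the other models without new features. A list uses one rule per term. A forest uses one tree per term and $q-1$ trees that always accept. A network uses one hidden unit per term, equal to $1$ if the term holds and $0$ otherwise. ∎

The lower bounds also hold for deeper ReLU networks on $[0,1]^n$. Read $\vee$, $\wedge$ and $\neg x$ as $\max$, $\min$ and $1-x$, and accept values of at least $1/2$. Rounding the input shows that the sufficient reasons are unchanged.

## 6 Related Work

**Exact complexity of explanations.** Umans (2001) proved $\Sigma_2^p$-completeness of the shortest implicant core. Minimum sufficient reasons are $\Sigma_2^p$-complete for neural networks (Barceló et al. 2020) and random forests (Audemard et al. 2022). The atlas model and its unrestricted landscape are due to Li (2026). Lemma 1 shortens Li's private labels to logarithmically many fields.

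**Approximation at the second level.** Umans (1999), together with the dispersers of Ta-Shma, Umans and Zuckerman (2007), gives the factor $n^{1-\varepsilon}$ for the shortest implicant core, where only the literals of one designated term may be selected. Dick and Umans (2009) treat further DNF problems. Some polynomial factor for MIN-CORE would follow from this work by replicating variables. For sufficient reasons with every feature selectable, the best factor we know is $n^{1/2-\varepsilon}$, for ReLU networks (Bassan, Eliav and Gur 2025). We know of no earlier second-level gap for these problems that reaches $n-o(n)$, nor of a matching threshold.

**Extractors and defective memories.** Joining two extractors through a common middle layer, as in Lemma 3, is the construction of Wigderson and Zuckerman (1999). Lemma 2 is a form of coding for memories with stuck cells (Kuznetsov and Tsybakov 1974; Gabizon and Shaltiel 2012), with the added demand that decoding fit inside a CNF. Taking a seed from the source itself follows Gabizon, Raz and Shaltiel (2006). Gap amplification by composing monotone circuits along expanding graphs appears in Alekhnovich and Razborov (2008) and Eickmeyer, Grohe and Grüber (2008).

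## 7 Limitations

(i) *Explicit atlases.* Like Li's lower bounds, ours concern arbitrary explicit atlases. The second-level bounds cannot extend to *canonical* atlases unless the hierarchy collapses. These list as a defeater every rejected record that is one field above an accepted one. A set $X$ is then a core of an accepted $t$ iff $X$ is accepted and no defeater lies between $X$ and $t$, so MIN-CORE is in NP.

(ii) *Rejected records.* The pigeonhole argument puts their gap problem in P for $\alpha+\beta\le1$. Above the line we leave its complexity open.

(iii) *Two separate constructions.* We do not obtain the gap of Theorem 1 on thin atlases.

(iv) *Worst case only.* The reductions have large polynomial degree, and we report no experiments.

## 8 Conclusion

The second-level hardness of robust auditing survives almost any loss of accuracy. When $n^\alpha$ fields suffice, a SAT oracle can discard $n^{1-\alpha}$ fields, and discarding polynomially more is as hard as exact minimization. Restricting the atlas does help: bounded anchors remove the existential quantifier, and frontiers of size one remove the universal one. The main remaining question is whether rejected records pass from P to NP-completeness along the same line.

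## Appendix A. The gap landscape (Theorem 1)

### A.1 Short labels (Lemma 1)

Delete tautological clauses, and let $C_1,\dots,C_q$ be the rest. Let $P_i$ and $Q_i$ index the positive and negative literals of $C_i$. Put $\Lambda=[\lceil\log_2(q+1)\rceil]\times\{0,1\}$, and let $\lambda_i\subseteq\Lambda$ consist of the pairs $(j,\text{bit }j\text{ of }i)$. These labels are nonempty and pairwise incomparable.

Take the anchors $k_i=\lambda_i\cup P_i$ and the defeaters $k_i\cup\{x\}$ for $x\in Q_i$. Because of the labels, such a defeater contains no anchor other than $k_i$, which it contains strictly. So $K\cap D=\emptyset$, and the frontier of $k_i$ has $|Q_i|$ members.

Let $s\supseteq\Lambda$ and $Z=[n]\setminus s$. Then $k_i$ stands at $s$ iff $P_i\cap Z=\emptyset$ and $Q_i\subseteq Z$, that is, iff $Z$ falsifies $C_i$. Hence $s$ is rejected iff $Z$ is a model of $G$. In particular $t$ is accepted, and for $X\subseteq[n]$ the set $X\cup\Lambda$ is a core iff $X$ meets every model. Adding $\Lambda$ to a core leaves it a core, so both inequalities follow. ∎

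### A.2 Movable memory (Lemma 2)

**Headers and cells.** Fix an even integer $r\ge2/(\beta-\mu)$. Take $\ell$ from (T2) with $\delta=\beta/2$, and put $c=r\ell$. Identify $[n]$ with $\{0,1\}^{\log_2 n}$ and with $\mathrm{GF}(n)$.

A *header* is a tuple $\mathbf x=(x_1<\dots<x_c)$ in $[n]$. Apply $\mathrm{Ext}$ to each of its $r$ consecutive groups of $\ell$ entries. Use the results as the coefficients of a polynomial of degree less than $r$ over $\mathrm{GF}(n)$. The first $\log_2(4v)$ bits of its value define a map
$$h_{\mathbf x}:[n]\to[v]\times\{0,1,2,3\}.$$
The *cells* of $\mathbf x$ are the sets $B^{\mathbf x}_{j,b}=\{i>x_c: h_{\mathbf x}(i)=(j,b)\}$.

**The formula.** Say that $Z$ *has header* $\mathbf x$ if its $c$ smallest elements are $x_1,\dots,x_c$. This condition is a conjunction of literals, $c$ of them positive. The formula $G$ has three kinds of clauses.

1. For each $S\subseteq[n]$ with $|S|<c$: the clause $Z\ne S$.
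2. For each $\mathbf x$, $j$, $i\in B^{\mathbf x}_{j,0}$ and $i'\in B^{\mathbf x}_{j,1}$: if $Z$ has header $\mathbf x$, then $\neg z_i\vee\neg z_{i'}$.
3. For each $\mathbf x$ and each clause $C$ of $\varphi$: if $Z$ has header $\mathbf x$, then $C$ holds after the substitution of literals
$$y_j\mapsto\bigvee_{i\in B^{\mathbf x}_{j,1}}z_i,\qquad\neg y_j\mapsto\bigvee_{i\in B^{\mathbf x}_{j,0}}z_i.$$

Each implication is a single clause with at most $c+2$ negative literals. There are at most $n^c$ headers, so $G$ is computable in polynomial time.

**Proof of (a).** Let $Z$ be a model. By the first kind of clause, $Z$ has a header $\mathbf x$ and so is nonempty. Set $y_j=1$ iff $Z$ meets $B^{\mathbf x}_{j,1}$. By the second kind, if $Z$ meets $B^{\mathbf x}_{j,0}$ then $y_j=0$. Thus whenever a substituted literal is true, so is the original literal. The third kind now gives $\varphi(Z,y)$.

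**Proof of (b).** Let $|Y|\ge n^\beta$. Split $Y$, in increasing order, into nearly equal consecutive pieces $Y_1,\dots,Y_c,Y_*$. For large $n$, each has at least $n^{\beta/2}$ elements. We claim that some $\mathbf x\in Y_1\times\dots\times Y_c$ makes $h_{\mathbf x}$ surjective on $Y_*$.

First suppose that the $r$ coefficients are uniform, so that the hash values are uniform and $r$-wise independent. Fix a value $(j,b)$, and let $W$ count its preimages in $Y_*$. Put $p=1/(4v)$ and $\lambda=\mathbb EW=p|Y_*|=\Omega(n^{\beta-\mu})$.

Expand $\mathbb E(W-\lambda)^r$ into products of centered indicators. A product in which some index occurs exactly once has mean zero. Any other product involves $g\le r/2$ distinct indices and has mean at most $p^g$ in absolute value. For each $g$ there are $O(|Y_*|^g)$ such products. Therefore
$$\Pr[W=0]\le\lambda^{-r}\,\mathbb E(W-\lambda)^r=O(\lambda^{-r/2})=O(1/n).$$
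A union bound over the $4v\le4n^\mu$ values shows that surjectivity fails with probability $o(1)$.

Now draw each $x_i$ independently and uniformly from $Y_i$. By (T2), the coefficient vector is within distance $r\,n^{-\Omega(1)}=o(1)$ of uniform. The failure probability is still $o(1)$, which proves the claim.

Fix such an $\mathbf x$, and pick $q_{j,b}\in Y_*\cap B^{\mathbf x}_{j,b}$ for all $j,b$. The set $Z_0=\{q_{j,2}:j\in[v]\}$ has $v$ elements, so $\varphi(Z_0,y)$ holds for some $y$. Put
$$Z=\{x_1,\dots,x_c\}\cup Z_0\cup\{q_{j,y_j}:j\in[v]\}\subseteq Y.$$
This set has header $\mathbf x$. For $b\in\{0,1\}$, it meets $B^{\mathbf x}_{j,b}$ iff $b=y_j$. Also $\varphi(Z,y)$ holds, since $Z\supseteq Z_0$ and no $z_i$ is negated in $\varphi$. So $Z$ satisfies all three kinds of clauses.

Finally, a set of at most $n-n^\beta$ fields has a model in its complement, so $\tau(G)>n-n^\beta$. ∎

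### A.3 Short refutations (Lemma 3)

**Parameters.** By adding dummy variables, assume $w,u\in\{0,1\}^m$, where $m$ is large and at least the original length of $\Phi$. Choose rationals
$$1-\alpha<\rho<\kappa<\mu.$$
Let $C\ge1$ be a constant fixed below. Let $n=2^\nu$, where $\nu$ is the least integer with $2^\nu\ge m^C$ that is divisible by the denominators of $\rho,\kappa,\mu$. Then $n=O(m^C)$, and $\nu\le m$ for large $m$. Put $M=n^\rho$, $L=n^\kappa$ and $v=n^\mu$. In what follows, the exponent in $m^{O(1)}$ never depends on $C$.

**Hubs.** Call the elements of $[M]$ *hubs*, and call binary strings of length at most $m$ *prefixes*. Apply (T1) twice with $e=\kappa\nu$ and $\gamma=\rho/\kappa$: once to fields, written with $\nu$ bits, and once to prefixes, written with $m+1$ bits.

Each field $i$ and each prefix $\pi$ thereby receives a set of hubs, $\Gamma(i)$ or $\Gamma'(\pi)$, of size at most $\Delta=m^{O(1)}$. The sets of any $L$ fields cover at least $3M/4$ hubs, and so do the sets of any $L$ prefixes.

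A hub is *heavy* if it lies in $\Gamma(i)$ for more than $2n\Delta/M$ fields $i$. Fewer than $M/2$ hubs are heavy. Put $F_p=\emptyset$ if $p$ is heavy, and $F_p=\{i:p\in\Gamma(i)\}$ otherwise. A set $Z$ *reaches* $p$ if $Z\cap F_p\neq\emptyset$. It *blocks* $\pi$ if it reaches a hub in $\Gamma'(\pi)$.

**Refutations.** The $m$-bit extensions of a prefix $\pi$, read as integers, form an interval $I(\pi)$. A *refutation for $Z$* is a sequence of $L$ entries. Entry $j$ holds a prefix $\pi_j$ and one of two justifications:

- a hub $p_j\in\Gamma'(\pi_j)$ that $Z$ reaches; or
- a string $u_j$ with $\psi(\pi_j,u_j)=0$, allowed only when $|\pi_j|=m$.

We also require
$$\min I(\pi_1)=0,\qquad\min I(\pi_{j+1})\le\max I(\pi_j)+1,\qquad\max I(\pi_L)=2^m-1.$$
Every $w$ then extends some $\pi_j$: take the first $j$ with $\max I(\pi_j)\ge w$.

**The certifier.** Write each entry with $m^{O(1)}$ bits, including a flag for its kind. Apart from "$Z$ reaches $p_j$", every requirement concerns one entry or two consecutive entries, and is checked by a circuit of size $m^{O(1)}$. Express these circuits in CNF with one new variable per gate.

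For the remaining requirement, add for each $j$ and each hub $p$ the clause
$$(\text{entry $j$ is of the first kind and }p_j=p)\ \Rightarrow\ \bigvee_{i\in F_p}z_i.$$
The premise is a conjunction of literals, so these clauses need no new variables.

The resulting $\varphi$ has no negated $z_i$, and it certifies $Z$ iff a refutation for $Z$ exists. It has $n^\kappa m^{O(1)}$ auxiliary variables. Choose $C$ so large that this is at most $v$, and also
$$2(m+1)\Delta^2n^{1-\rho}\le n^\alpha.$$
Both are possible because $\kappa<\mu$ and $1-\rho<\alpha$. Pad to exactly $v$ auxiliary variables.

**Proof of (a).** Let $w$ satisfy $\forall u\,\psi(w,u)$. Let $X$ be the union of the sets $F_p$ over all prefixes $\pi$ of $w$ and all $p\in\Gamma'(\pi)$. Then
$$|X|\le(m+1)\Delta\cdot 2n\Delta/M\le n^\alpha.$$
In any refutation for a set $Z$, some $\pi_j$ is a prefix of $w$. That entry cannot be of the second kind, since $w$ has no counterexample. So $Z$ meets $F_{p_j}\subseteq X$.

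**Proof of (b).** Let $\Phi$ be false and $|Z|\ge v\ge L$. Then $Z$ reaches more than $3M/4-M/2=M/4$ hubs. Any $L$ prefixes cover at least $3M/4$ hubs, so one of them is blocked. Thus fewer than $L$ prefixes are unblocked.

Grow the binary tree of prefixes from the empty string, stopping at blocked prefixes and at length $m$. Its internal nodes are unblocked, so it has at most $L$ leaves. A blocked leaf has a justification of the first kind. Every other leaf has length $m$, and has a justification of the second kind because $\Phi$ is false. List the leaves from left to right, repeating the last until there are $L$ entries. This is a refutation for $Z$. ∎

## Appendix B. Thin atlases (Theorem 2)

**Networks.** A *network* is an acyclic circuit of AND and OR gates of positive fan-in, with some gates marked as *outputs*. Its sources are *terminals* and complementary pairs of *literals*. Its size counts nodes and edges.

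Given any set $X$ of nodes and a choice of one literal from each pair, a node is *on* if it is in $X$, is a chosen literal, or is a gate satisfied by its inputs that are on. A set of terminals *forces* the network if it turns on all outputs under every choice. The network is *inert* if for every set $X$ of nodes, gates and literals included, some choice turns on at most $|X|$ outputs.

**Lemma B1 (Wiring).** *From a network with output set $O$, $|O|\ge2$, one can compute a thin atlas of linear size in which $O$ is an anchor standing at $t$, all other anchors are pairs, and five fields are called special. Moreover:*

*(a) a forcing set together with the special fields is a core;*

*(b) if the network is inert, every set of fewer than $|O|$ fields lies in a rejected record containing the special fields, and so $\sigma=|O|$.*

*Proof.* Replace each gate by a binary tree of gates of the same type. Replace the outgoing edges of each node by a binary tree of unary gates. Count all unary gates as OR gates. Fan-in and fan-out are now at most two, and forcing is unchanged. Inertness is preserved too: replacing each new node in $X$ by the original node whose tree contains it can only turn on more original nodes.

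Add a separate binary tree with root $\top$, whose other nodes are unary gates, and with one leaf $p_y$ for each literal pair $y,\bar y$. The fields are all nodes, all edges, and four markers $\xi_0,\dots,\xi_3$. The special fields are $\top$ and the markers. Use the following rules.

| Rule | Condition |
|---|---|
| $\{\xi_i,g\}\to e$ | $e$ is the $i$-th edge leaving node $g$, for $i=1,2$ |
| $\{\xi_0,e\}\to g$ | edge $e$ enters the OR gate $g$ |
| $\{e,e'\}\to g$ | $e,e'$ are the two edges entering the AND gate $g$ |
| $\{\xi_3,p_y\}\to y$ or $\bar y$ | $y,\bar y$ is a literal pair |

Each left side is an anchor. Adding a field from the right side gives one of its defeaters. The only further anchor is $O$. Distinct rules have distinct left sides, and inspection of the four rows shows that each defeater contains exactly one anchor. In particular none contains $O$. Hence a record is rejected iff it obeys every rule and does not contain $O$.

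For (a), consider a record that obeys the rules and contains a forcing set and the special fields. It contains the tree below $\top$, and hence a literal from every pair. By induction it contains every node that is on under that choice. So it contains $O$ and is accepted.

For (b), let $|X|<|O|$. Remove from $X$ the markers and the nodes and edges of the added tree, and replace each remaining edge by its tail. By inertness, some choice leaves an output off. Take the nodes that are on, their outgoing edges, the added tree and the markers. This record contains $X$, obeys every rule and misses an output. ∎

**Base network.** Fix a positive rational $\alpha\le\varepsilon/3$, and apply Lemma 3 with $\mu=1-\alpha/2$. For the rest of this appendix, $n$ is the parameter of that lemma and $J=n/2$. We may assume $v\le J$.

Write $\neg\varphi$ as an OR of ANDs, with terminal $i$ standing for $\neg z_i$. Let $R_1$ consist of $J$ copies of this circuit, which share the terminals but have private gates and literals. Its outputs are the $J$ top gates.

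If $\Phi$ is true, the complement of the set in Lemma 3(a) is not certified. So at most $n^\alpha$ terminals force $R_1$.

If $\Phi$ is false, $R_1$ is inert. There is nothing to check when $|X|\ge J$. Otherwise at least $v$ terminals lie outside $X$, and they form a certified set. Every copy with no private node in $X$ can therefore be kept off.

**Amplification.** Given $R_j$ with $J^j$ outputs, we build $R_{j+1}$ in two steps. When $\Phi$ is false, both steps preserve inertness.

*Compress.* If $R_j$ has at most $J^j$ terminals, put $R_j'=R_j$. Otherwise apply (T3) with the terminals on the left and $I_0=J^j$. Obtain $R_j'$ by making each old terminal the AND of its neighbors, with the right vertices as the new terminals.

To check inertness, let $|X|<J^j$ and let $X_0$ be the new terminals in $X$. At most $|X_0|$ old terminals have all their neighbors in $X_0$, since any $|X_0|+1$ of them would violate (T3). Replace $X_0$ by those old terminals and use the inertness of $R_j$.

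*Multiply.* Take $J$ copies of $R_j'$. For each terminal $u$ of $R_j'$, take a copy of $R_1$, and make its $i$-th output the sole input of $u$ in the $i$-th copy of $R_j'$. This is $R_{j+1}$. Its outputs are the $J^{j+1}$ outputs of the copies of $R_j'$.

To check inertness, first choose literals so that each copy of $R_1$ turns on at most as many outputs as it has nodes in $X$. Each of these outputs turns on one terminal of one copy of $R_j'$. Apply inertness in each copy of $R_j'$ to these terminals together with its own nodes in $X$. At most $|X|$ outputs are on in total.

**Counting.** We iterate a constant number of times, so all degrees $\Delta$ are polylogarithmic in $n$. Let $\tilde O$ hide such factors. The size $S_j$ of $R_j$ satisfies
$$S_{j+1}=\tilde O\big(JS_j+J^{j(1+\alpha)}S_1\big),\qquad\text{so}\qquad S_j=\tilde O\big(J^{(j-1)(1+\alpha)}S_1\big).$$

Suppose $\Phi$ is true and $U$ forces $R_j$. Then at most $\Delta|U|$ terminals force $R_j'$. Forcing the copies of $R_1$ attached to them forces $R_{j+1}$, using at most $\Delta n^\alpha|U|$ terminals. Thus $\tilde O(n^{\alpha j})$ terminals force $R_j$.

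Since $S_1$ is polynomial in $n$, there is a constant $T$ with $S_1\le n^{\alpha T}$. Apply Lemma B1 to $R_T$. For large $n$,
$$(n/2)^T\le N\le n^{(1+2\alpha)T}.$$
If $\Phi$ is true, then $\sigma=\tilde O(n^{\alpha T})\le N^\varepsilon$. If $\Phi$ is false, then $\sigma=|O|=(n/2)^T\ge N^{1-\varepsilon}$, because $(1+2\alpha)(1-\varepsilon)<1$. ∎

## Appendix C. Anchor and frontier bounds (Theorem 3)

**Rejected side.** The pinning criterion decides VERIFY in polynomial time. If $f\le1$, every anchor $k$ has exactly one minimal defeater $d_k$, since $t$ is rejected. The smallest core is then $\bigcup_k(d_k\setminus k)$. Li's reduction from Vertex Cover has $a=1$ and $f=2$, which covers the remaining cases.

**Verify, accepted side: polynomial cases.** Suppose $f\le1$, and start with $s=X$. While some anchor stands at $s$, add the member of its frontier to $s$. Each step enlarges $s$, and every rejected record between $X$ and $t$ contains $s$ throughout. If we meet a standing anchor with empty frontier, $X$ is therefore a core. Otherwise we end at a rejected superset of $X$.

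Suppose $a=1$. Starting from $t$, repeatedly delete a field that is a standing anchor of the current record. By induction, a deleted field lies in no rejected subset of $t$. The process thus ends at the largest rejected record, and $X$ is a core iff it is not contained in that record.

**Verify, accepted side: hard cases.** Given a CNF $\varphi(y)$ with nonempty clauses, take the network of two disjoint copies of $\neg\varphi$, with no terminals. The empty set forces it if $\varphi$ is unsatisfiable, and it is inert otherwise. By Lemma B1, the five special fields form a core iff $\varphi$ is unsatisfiable. Here $a=f=2$.

**Min-core, accepted side: upper bounds.** If $f=0$, then $\sigma$ is the least anchor size.

In general some anchor stands at $t$, so $1\le\sigma\le a$. A one-field core is accepted, and hence is an anchor. It lies in no defeater, because defeaters are rejected. So $\sigma=1$ iff a singleton anchor stands at $t$. This settles $a\le2$.

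For finite $a$, MIN-CORE is a disjunction of $O(n^a)$ instances of VERIFY. It is therefore in P for $f\le1$, and in coNP for every $f$. For $a=\infty$, guessing the core gives NP for $f=1$ and $\Sigma_2^p$ in general.

**Min-core, accepted side: lower bounds.** The case $a=\infty$, $f=2$ follows from Theorem 2.

For $a=3$, $f=2$, apply Lemma B1 to three disjoint copies of $\neg\varphi$. Add two fields $x,x'$, the anchors $\{x\}$ and $\{x'\}$, and the defeaters $\{x,\top\}$ and $\{x',\xi_0,\dots,\xi_3\}$. Each new defeater contains only its own anchor, so a rejected record containing $x,x'$ contains all special fields. If $\varphi$ is unsatisfiable, Lemma B1(a) makes $\{x,x'\}$ a core. Otherwise, adding $x,x'$ to the records of Lemma B1(b) shows that no two fields form a core.

For $a=\infty$, $f=1$, take a graph with at least one edge and form $q$ disjoint copies of it. Let $G$ have a variable for each vertex and each edge. Its clauses are $\bigvee_e z_e$, and $\neg z_e\vee z_x$ for each endpoint $x$ of each edge $e$. The minimal models consist of an edge and its two endpoints, so $\tau(G)$ is $q$ times the vertex cover number. Lemma 1 gives an atlas with $f=1$. As $|\Lambda|$ is logarithmic, a polynomially bounded $q$ satisfies $q>|\Lambda|$. The graph then has a vertex cover of size at most $\theta$ iff $\sigma\le q\theta+|\Lambda|$. ∎
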